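\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[margin=0.7in,footskip=0.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,url}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{A Short Proof of the Chen--Gohari--Nair Extremal Formula via Midpoint Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The differential equation approach of Chen, Gohari, and Nair to the most-informative Boolean function problem rests on an exact formula. It gives the infimum of the expected symmetrized binary divergence between two $(0,1)$-valued random variables with complementary means and equal expected entropies. We give a short proof of this formula for all feasible parameters. A splitting identity for the binary entropy turns the key two-variable inequality into the midpoint convexity of a function of one variable, and a tangent line then gives the sharp lower bound. The only inequality needed about logarithms is that $\ln(1+x)/x$ decreases. We also prove the differential inequality of that approach by a telescoping sum.
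\end{abstract}

\section{Introduction}
Let $\bX$ be uniform on $\{-1,1\}^n$, and let $\bY$ be obtained by flipping each coordinate of $\bX$ independently with probability $p$. Kumar and Courtade \cite{kc13} conjectured that every $f:\{-1,1\}^n\to\{-1,1\}$ satisfies
\begin{equation}\label{eq:ck}
I(f(\bX);\bY)\le 1-H_2(p),
\end{equation}
where $H_2$ is the binary entropy in bits. Samorodnitsky \cite{sam16} proved this for sufficiently strong noise, and Yu \cite{yu23} obtained an explicit range for balanced functions. Proofs of the full statement were posted in 2026 by Chen et al.\ \cite{cetal26}, Ky and Tran \cite{kt26}, Mahdavifar and Beirami \cite{mb26}, Kramer and Saglam \cite{ks26}, and OpenAI \cite{oai26}.

The proofs in \cite{cetal26,oai26} follow a program of Chen, Gohari, and Nair \cite{cgn25}, which is built on two theorems. One turns any solution of a local functional inequality into a differential inequality for conditional entropy \cite[Theorem~2]{cgn25}. The other, which takes most of the work, solves the associated extremal problem for symmetric data and thereby produces a candidate solution \cite[Theorem~4]{cgn25}. With $J=H_2'$, it says that for $0<m<\frac12$ and $0<e\le H_2(m)$,
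\begin{equation}\label{eq:intro}
\inf\ \tfrac12\E\big[(U-W)(J(W)-J(U))\big]=(1-2m)J(\tau),
\qquad\text{where}\quad \frac{H_2(\tau)}{1-2\tau}=\frac{e}{1-2m}.
\end{equation}
The infimum runs over $(0,1)$-valued $U,W$ with $\E U=1-m$, $\E W=m$, and $\E H_2(U)=\E H_2(W)=e$.

The original proof of \eqref{eq:intro} finds a minimizer on an enlarged domain, symmetrizes it, replaces its atoms, and collapses it by rearrangement. The replacement step depends on a two-variable entropy inequality, which is established by several changes of variables and a count of inflection points. Later work treats asymmetric data as well. Chen et al.\ give a four-moment lower bound and supporting planes \cite[Theorems~3.1 and~3.10]{cetal26}. The shortest earlier route to \eqref{eq:intro} that we know is through \cite[Section~3]{oai26}. There the quotient $(H_2(u)+H_2(w))/(u-w)$ is expanded in a double series, in suitable coordinates, and is thereby shown to be jointly convex.

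This paper proves \eqref{eq:intro} using convexity in one variable only. The new ingredient is the identity \eqref{eq:split}. It writes $H_2(u)+H_2(w)$ as a positive combination of four values of a convex function, in two pairs with equal weights. Replacing each pair by its midpoint gives exactly the two-variable inequality of \cite{cgn25}. We then average a supporting inequality, as is done in \cite{cetal26,oai26}, and perturb the three-point law of \cite{cgn25} to see that the bound is sharp. No result of those papers is used in the proofs. The theorems are those of \cite{cgn25}, in their full generality; we do not reprove \eqref{eq:ck}.

Section~\ref{sec:frame} sets up the framework, proves the differential inequality, and states the extremal formula. Section~\ref{sec:proofs} proves the formula, and Section~\ref{sec:disc} compares the argument with the earlier ones.

\textbf{Notation:} We write $\bar u=1-u$, so that $H_2(u)=-u\log_2u-\bar u\log_2\bar u$ and $J(u)=\log_2(\bar u/u)$. The inverse $H_2^{-1}$ takes values in $[0,\frac12]$, and $\ln$ is the natural logarithm. The \emph{cost} of a pair $(u,w)\in(0,1)^2$ is
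\[
j(u,w)=\tfrac12(u-w)(J(w)-J(u)).
\]
It is symmetric, zero for $u=w$, and positive otherwise. For a $(0,1)$-valued random variable $U$, put $M(U)=(\E U,\E H_2(U))$.

\section{The framework and its two theorems}\label{sec:frame}
Let $\bY_t$ be the channel output at crossover probability $(1-\rho_t)/2$, where $\rho_t=\exp(-2t)$ and $t\ge0$. Let $F\in\{-1,1\}$ be generated from $\bX$, independently of the channel noise, with $\Pr(F=-1|\bX=\bx)\in(0,1)$ for every $\bx$. Set
\[
\mu=\Pr(F=-1),\qquad v_t(\by)=\Pr(F=-1|\bY_t=\by),\qquad \gamma(t)=H(F|\bY_t)=2^{-n}\sum_{\by}H_2(v_t(\by)).
\]

\begin{definition}[\cite{cgn25}]\label{def:psi}
The class $\Psi$ consists of the functions $\psi:(0,1)^2\to[0,\infty)$ such that $\psi(a,b)=0$ for $b\ge H_2(a)$, $\psi(\bar a,b)=\psi(a,b)$, and
\begin{equation}\label{eq:local}
\E j(U,W)\ge\psi\Big(\frac{M(U)+M(W)}2\Big)-\frac{\psi(M(U))+\psi(M(W))}2
\end{equation}
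for every random pair $(U,W)$ taking at most five values in $(0,1)^2$. We put $\psi(a,b)=0$ for $b\ge1$.
\end{definition}

\begin{rem}\label{rem:five}
As noted in \cite{cgn25}, inequality \eqref{eq:local} then holds for every finitely supported pair. Indeed, the probability vectors on a given finite support with given $M(U)$ and $M(W)$ form a polytope, defined by nonnegativity and five linear equations. The linear function $\E j(U,W)$ is smallest at a vertex, and a vertex has at most five nonzero entries.
\end{rem}

\begin{thm}[{\cite[Theorem~2]{cgn25}}]\label{thm:ode}
If $\psi\in\Psi$, then $\gamma'(t)\ge\psi(\mu,\gamma(t))$ for all $t\ge0$. Hence $\gamma(t)\ge g^{-1}(t)$, where
\[
g(x)=\int_{\gamma(0)}^x\frac{db}{\psi(\mu,b)},\qquad g^{-1}(t)=\inf\{x\ge\gamma(0):g(x)\ge t\}.
\]
\end{thm}
Here $1/0=\infty$. The integral may be read as a lower integral, so no regularity of $\psi$ is assumed. The proof below is the induction of \cite{cgn25} written as a martingale sum, as is customary for Bellman functions.

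\begin{proof}
We have $v_t(\by)=\sum_{\bx}v_0(\bx)\prod_i\frac12(1+\rho_tx_iy_i)$. The time derivative of the $i$th factor equals its increment when $y_i$ is flipped. So $\partial_tv_t(\by)$ is the sum of the increments of $v_t$ along the $n$ edges leaving $\by$.

Fix $t$, let $\bY$ be uniform, and put $V=v_t(\bY)$. Let $U_i$ and $W_i$ be the values of $V$ when $Y_i$ is set to $1$ and to $-1$. Averaging the $i$th increment over $Y_i$ gives
\begin{equation}\label{eq:deriv}
\gamma'(t)=\sum_{i=1}^n\tfrac12\E\big[J(U_i)(W_i-U_i)+J(W_i)(U_i-W_i)\big]=\sum_{i=1}^n\E j(U_i,W_i).
\end{equation}
Let $Z_i=\E[(V,H_2(V))\,|\,Y_1,\dots,Y_i]$. Under the conditional law given $Y_1,\dots,Y_{i-1}$, the vector $Z_i$ is equally likely to be $M(U_i)$ or $M(W_i)$, and $Z_{i-1}$ is their midpoint. Applying \eqref{eq:local} under this law and summing,
\[
\gamma'(t)\ge\sum_{i=1}^n\big(\E\psi(Z_{i-1})-\E\psi(Z_i)\big)=\psi(\mu,\gamma(t))-\E\psi(V,H_2(V))=\psi(\mu,\gamma(t)).
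\]

If $v_0$ is not constant, neither is any $v_t$, because the channel matrix is invertible. Then $\gamma'>0$ by \eqref{eq:deriv}, and $1/\psi(\mu,b)\ge(\gamma^{-1})'(b)$ on $[\gamma(0),\gamma(t)]$. Integration gives $g(\gamma(t))\ge t$. If $v_0$ is constant, then $\gamma\equiv H_2(\mu)$ and $g(x)=\infty$ for $x>\gamma(0)$, so $g^{-1}(t)=\gamma(t)$.
\end{proof}

\begin{rem}
Replacing $H_2(x)$ by $\sqrt{1-x^2}$, $J$ by the derivative of that function, and $v_t(\by)$ by $\E[F|\bY_t=\by]$, the same lines prove the Hellinger version \cite[Theorem~7]{cgn25}.
\end{rem}

\subsection{The extremal formula}
To look for members of $\Psi$, one minimizes the left side of \eqref{eq:local} with the moments fixed. Define
\[
\zeta(m_u,m_w,e_u,e_w)=\inf\big\{\E j(U,W):\ (U,W)\in(0,1)^2,\ M(U)=(m_u,e_u),\ M(W)=(m_w,e_w)\big\}.
\]
Let $\eta(y)=(1-2H_2^{-1}(y))J(H_2^{-1}(y))$ for $0<y\le1$, so that $\eta(1)=0$. Set $\phi(x,y)=0$ for $y\ge H_2(x)$, and
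\[
\phi(x,y)=\eta(y)-\frac yr\,\eta(r)\qquad\text{for }0<y<H_2(x).
\]
Here $r=1$ if $x=\frac12$, and otherwise $r\in(0,1)$ is determined by $r/(1-2H_2^{-1}(r))=y/|1-2x|$.

\begin{thm}[{\cite[Theorem~4]{cgn25}}]\label{thm:main}
For $0<m<1$ and $0<e\le H_2(m)$,
\[
\zeta(1-m,m,e,e)=\phi\big(\tfrac12,e\big)-\phi(m,e).
\]
\end{thm}
This range contains all feasible parameters, since $H_2$ is positive and concave on $(0,1)$. The proof is given in the next section.

\section{Proof of the extremal formula}\label{sec:proofs}

\subsection{Step 1: Two convex functions}
For $t\in\mathbb R$ and $s>0$, let
\[
G(t)=\log_2(1+2^t)+2^t\log_2(1+2^{-t}),\qquad \ell(s)=\frac{G(s)}{2^s-1}.
\]
Clearly $G(-t)=2^{-t}G(t)$. Substituting $2^{J(u)}=\bar u/u$ gives
\begin{equation}\label{eq:values}
G(J(u))=\frac{H_2(u)}{u},\qquad G(-J(u))=\frac{H_2(u)}{\bar u},\qquad\text{and, for }u<\tfrac12,\quad \ell(J(u))=\frac{H_2(u)}{1-2u}.
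\end{equation}

\begin{lemma}\label{lem:convex}
Both $G$ and $\ell$ are strictly convex, and $\ell'<0$.
\end{lemma}
\begin{proof}
The function $k(x)=\ln(1+x)/x$ is strictly decreasing on $(0,\infty)$, being the slope of a chord of the logarithm. Hence
\[
G'(t)=2^t\ln(1+2^{-t})=k(2^{-t})
\]
is strictly increasing. Next, $c=2^s+2^{-s}-2$ is positive and strictly increasing in $s>0$, and the quotient rule gives
\[
-\ell'(s)=\frac{2^s\big(\ln(1+2^s)+\ln(1+2^{-s})\big)}{(2^s-1)^2}=\frac{\ln(4+c)}{c}=\frac{\ln4}{c}+\frac14\,k\Big(\frac c4\Big).
\]
This is positive and strictly decreasing.
\end{proof}

\subsection{Step 2: Splitting the entropy}
The following inequality is the core of \cite[Lemma~10]{cgn25}.

\begin{lemma}\label{lem:split}
If $0<w<u<1$ and $s=\frac12(J(w)-J(u))$, then $H_2(u)+H_2(w)\ge2(u-w)\,\ell(s)$.
\end{lemma}
\begin{proof}
Write $H_2(u)=\bar wH_2(u)+wH_2(u)$ and $H_2(w)=uH_2(w)+\bar uH_2(w)$. By \eqref{eq:values},
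\begin{equation}\label{eq:split}
H_2(u)+H_2(w)=u\bar w\,\big[G(J(u))+G(-J(w))\big]+\bar uw\,\big[G(-J(u))+G(J(w))\big].
\end{equation}
The arguments in the first bracket have midpoint $-s$, and those in the second have midpoint $s$. Also $u\bar w=4^s\,\bar uw$, and therefore $u-w=u\bar w-\bar uw=(4^s-1)\,\bar uw$. Since $G$ is convex,
\[
\frac{H_2(u)+H_2(w)}2\ge u\bar w\,G(-s)+\bar uw\,G(s)=\bar uw\,(2^s+1)\,G(s)=(u-w)\,\ell(s).\qedhere
\]
\end{proof}

\subsection{Step 3: A tangent line and a matching law}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m=\frac12$, let $U=W$ be equally likely to be $H_2^{-1}(e)$ or $1-H_2^{-1}(e)$. The cost is zero, as required. Otherwise, exchanging $U$ and $W$ if necessary, assume that $d=1-2m>0$.

The function $H_2(z)/(1-2z)$ increases continuously and strictly from $0$ to $\infty$ on $(0,\frac12)$. Let $\tau$ be the point where it equals $e/d$. Then $\tau\le m$, with equality exactly when $e=H_2(m)$. We have
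\[
\phi\big(\tfrac12,e\big)-\phi(m,e)=\frac{e}{H_2(\tau)}\,\eta(H_2(\tau))=d\,J(\tau).
\]
For $\tau<m$ the first equality is the definition of $\phi$, with $r=H_2(\tau)$. For $\tau=m$ both of its sides equal $\eta(e)$. So we must show that $\zeta(1-m,m,e,e)=d\,J(\tau)$.

\emph{Lower bound.} Let $\alpha-\beta s$ be the tangent line to $\ell$ at $s=J(\tau)$. By Lemma~\ref{lem:convex} and \eqref{eq:values}, it lies below $\ell$, with $\beta>0$ and $\alpha=e/d+\beta J(\tau)>0$. For every $(u,w)\in(0,1)^2$,
\begin{equation}\label{eq:support}
\frac{H_2(u)+H_2(w)}2\ge\alpha(u-w)-\beta\,j(u,w).
\end{equation}
Indeed, for $u>w$ this follows from Lemma~\ref{lem:split}, because $\ell(s)\ge\alpha-\beta s$ and $(u-w)s=j(u,w)$. For $u\le w$ the right side is at most zero. Averaging \eqref{eq:support} over any feasible pair of finite expected cost gives
\[
\beta\,\E j(U,W)\ge\alpha d-e=\beta\,d\,J(\tau).
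\]

\emph{Upper bound.} If $\tau=m$, the constant pair $(\bar m,m)$ is feasible and costs $d\,J(\tau)$. Suppose that $\tau<m$. For $0<z<\tau$ put $\lambda=d/(1-2z)\in(0,1)$. Let $(U,W)$ equal $(\bar z,z)$ with probability $\lambda$, and each of $(q,q)$ and $(\bar q,\bar q)$ with probability $(1-\lambda)/2$. For every $q$ the means are $1-m$ and $m$, and the expected cost is $d\,J(z)$. Both expected entropies equal $e$ provided that
\[
H_2(q)=\frac{e-\lambda H_2(z)}{1-\lambda}.
\]
As $z\uparrow\tau$, the numerator is positive and tends to zero, while the denominator tends to $1-d/(1-2\tau)>0$. So a suitable $q\in(0,\frac12)$ exists for all $z$ close enough to $\tau$, and the cost tends to $d\,J(\tau)$.
\end{proof}

\begin{rem}
By strict convexity, equality in \eqref{eq:support} forces $J(u)=-J(w)$ and $s=J(\tau)$, that is, $(u,w)=(\bar\tau,\tau)$. Thus the infimum in Theorem~\ref{thm:main} is attained by a law on $(0,1)^2$ if and only if $e=H_2(m)$.
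\end{rem}

\section{Discussion and Conclusion}\label{sec:disc}
Theorem~\ref{thm:main} involves two comparisons: a general pair must be compared with a symmetric pair $(\bar z,z)$, and a mixture of symmetric pairs must be compared with a single one.

In \cite{cgn25}, the first comparison takes a long calculus argument, which the identity \eqref{eq:split} replaces. The second is made there by compactness and rearrangement, and here by a tangent to $\ell$, so that no minimizer is needed. The convexity of $\ell$ is equivalent to \cite[Theorem~12(1)]{cgn25}, which is proved there with second derivatives and used for another purpose.

In \cite{oai26}, both comparisons come from the joint convexity of $(H_2(u)+H_2(w))/(u-w)$ in the coordinates $\ln(u/w)$ and $\ln(\bar w/\bar u)$. Proving it requires inverting these coordinates, identifying the coefficients of a double series, and checking the second derivative of the terms left outside the series. Optimality conditions and a continuity argument in a Lagrange multiplier then locate the optimizer. These last steps can be shortened for symmetric data, but the series is still needed in that argument. Steps~1 and~2 above replace it by two first derivatives and a four-term identity.

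The heavier tools of \cite{cetal26,oai26} also give results for asymmetric data, which their proofs of \eqref{eq:ck} need and which we do not address. In particular, the membership $\phi\in\Psi$, conjectured in \cite{cgn25} and proved with computer assistance in \cite[Theorem~7.1]{cetal26}, is not a consequence of the argument here. It would be interesting to know whether the two midpoint gaps discarded from \eqref{eq:split} can shorten that proof.

\end{document}
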